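# How Small an Asymmetry in Spatial Association Can Be Detected: Minimax Rates under m-Dependent Data

Claude

*Autonomous unpublished manuscript*

Yuan (2018) measures the association of two sites by the ratios $r_{12}=I/H_1$ and $r_{21}=I/H_2$ of mutual information to entropy, and tests whether they are equal. We find the smallest difference that any test can detect. The data are $T$ observations of a stationary $m$-dependent sequence on a torus. Their density lies in a sufficiently large Hölder ball of order $s$ and need not be bounded away from zero. Put $n=\lceil T/(m+1)\rceil$. For two $p$-dimensional sites, the minimax detectable asymmetry has exact order $n^{-s/(s+p)}+n^{-1/2}$ whenever $s\le3$ or $p\le3$. Thus scalar sites allow root-$n$ detection exactly when $s\ge1$, although root-$n$ estimation is impossible for $s<2$. The main step is the exact rate for detecting mutual information between sites of dimensions $p\ge q$. For $s\le3$ its exponent is $2s(2s+p)/\{(s+p)(4s+p+q)\}$. For $s\le3$ we also determine, up to logarithms, the cost of testing approximate symmetry.

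Keywords: spatial association; asymmetrical dependence; mutual information; minimax testing; lower bound

## 1. Introduction

### *1.1 Statement of Problems*

Let two sites have joint density $f$, marginal densities $f_1,f_2$, entropies $H_1,H_2$ and mutual information $I$. Their asymmetry is

$$d_{12}=r_{12}-r_{21}=\frac{I\,(H_2-H_1)}{H_1H_2}.\tag{1-1}$$

Yuan (2018, Section 2.4) proposes a significance test for the size of $r_{12}$ and a symmetry test for $d_{12}=0$. Both rest on a root-$T$ normal approximation to kernel estimators, under $m$-dependence and three derivatives.

By (1-1), symmetry holds when the entropies agree and also when the sites are independent. At independence, the gradient of $d_{12}$ in the two marginal entropies and the joint entropy is proportional to $(1,1,-1)$, while $\log f_1+\log f_2-\log f=0$. The variance in the normal approximation is then zero, so that approximation does not tell us what can be detected there.

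We ask three questions:

(a) How small can a detectable association or asymmetry be?

(b) How much smoothness does root-$T$ detection require?

(c) What changes when the null hypothesis is only approximate?

Our lower bounds apply to every test, and the densities used to prove them are strictly positive and infinitely differentiable.

### *1.2 Previous work review*

For independent data, Han, Jiao, Weissman & Wu (2020) showed that entropy is estimated over Lipschitz balls of order $s\le2$ in dimension $k$ at the rate $(n\log n)^{-s/(s+k)}+n^{-1/2}$. Regions of low density cause the first term. For dependent data, Källberg, Leonenko & Seleznjev (2014) and Young & Dunson (2019) analysed particular estimators.

Minimax tests of independence for smooth densities are understood under $L^2$ separation. See Ingster (1989), Berrett, Kontoyiannis & Samworth (2021) and Albert et al. (2022). When $f$ is bounded above and away from zero, $I$ is comparable to the squared $L^2$ distance, whose rate is $n^{-4s/(4s+p+q)}$. We show that the rate is polynomially slower without such a lower bound. Berrett & Samworth (2019) test independence through mutual information, with a power analysis based on efficient entropy estimation.

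The closest work concerns finite alphabets. Diakonikolas & Kane (2016) developed reweighting by a pilot sample, and gave lower bounds in which heavy symbols conceal light ones. Seyfried, Sen & Tomamichel (2025) determined the cost of detecting mutual information up to logarithms. For $p=q$ and $s\le2$, binning followed by their test would give the upper bound of our Theorem 1 up to logarithms. We prove the lower bound under smoothness, remove the logarithms, reach $s=3$, and find the exponent for unequal dimensions. We know of no earlier minimax result for (1-1).

The square-root cost of tolerance in Theorem 3 has a discrete counterpart in Canonne, Jain, Kamath & Li (2022). Its lower bound uses moment matching, as in Wu & Yang (2016) and Han et al. (2020). We combine the two parts of the null hypothesis by the intersection–union principle of Berger (1982).

## 2. Testing

**Assumptions**

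**AS.1** The sequence $Z_t=(X_t,Y_t)\in\mathbb T^p\times\mathbb T^q$ is strictly stationary and $m$-dependent. Here $\mathbb T=\mathbb R/\mathbb Z$, $p\ge q\ge1$ and $m\ge0$. We observe $Z_1,\dots,Z_T$.

**AS.2** The density $f$ of $Z_t$ has derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $L$. Those of the highest order are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. The radius $L$ is at least a constant $L_0(s,p,q)$.

**AS.3** Entropies are computed in units in which the torus has a fixed side $\lambda\ge eL$. Thus $H_1=p\log\lambda-\int f_1\log f_1$, and similarly for $H_2$.

The torus model includes densities on a cube that vanish smoothly at its boundary. AS.3 provides the positive entropies that Yuan's ratios require. It gives $1\le H_i\le p\log\lambda$, and we have $0\le I\le\log L$. Hence

$$r_{12}\asymp r_{21}\asymp I,\qquad |d_{12}|\asymp I\,|H_1-H_2|.\tag{2-1}$$

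Fix $\alpha\in(0,1)$. For $\delta\ge0$, consider testing $|d_{12}|\le\delta$ against $|d_{12}|\ge\varepsilon$. Let $\varepsilon_d(\delta)$ be the infimum of those $\varepsilon>\delta$ for which some test, possibly randomized, has worst-case error probabilities summing to at most $\alpha$. Define $\varepsilon_r(\delta)$ in the same way from $r_{12}$.

Throughout, $n=\lceil T/(m+1)\rceil$ is sufficiently large. Constants depend on $s,p,q,L,\lambda,\alpha$, and never on $T$, $m$ or $\delta$. An inequality holds *with high probability* if, for each $\eta>0$, it holds with probability at least $1-\eta$ when its constants may also depend on $\eta$.

Put $\nu=p+q$ and

$$w_1=n^{-\frac{s}{s+p}},\qquad w_*=n^{-\frac{s}{s+\nu}},\qquad w=n^{-\frac{2s(2s+p)}{(s+p)(4s+\nu)}},\qquad\theta=\frac{w}{w_1}.\tag{2-2}$$

Then $w\le w_1\le w_*$, and $w=w_1$ when $p=q$. Let $h,h_1,h_*$ be the largest powers of $1/2$ not exceeding $w^{1/s},w_1^{1/s},w_*^{1/s}$. The identity $n\theta w^{1+\nu/(2s)}=1$ gives

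$$n^2\theta^2w^2h^\nu\asymp1,\qquad (nh^q)^{-1}\lesssim w,\qquad n^{-1}\log n\lesssim w.\tag{2-3}$$

### *2.1 Construction of Tests*

Keeping every $(m+1)$-th observation gives $n$ independent ones. We divide them into a fixed number of equal parts and use a fresh part for each sample below. We denote the size of a part by $n$ again, which affects only constants.

Grid $b$ is the partition into cubes of dyadic side $b$. A bar denotes averaging over the cubes of the grid in use. The first lemma is the reason for the restriction $s\le3$.

**Lemma 1.** *Let $0<s\le3$, and let $g\ge0$ on $\mathbb T^k$, $k\le\nu$, satisfy the Hölder bounds in AS.2. On grid $b$,*

$$g\lesssim\bar g+b^s,\qquad\int(\bar g-3^kg)_+\lesssim b^s.$$

Given a sample from a density $g$, let $N_R$ count its points in the cube $R$. The *pilot* on grid $b$ is

$$\hat g=\frac{N_R+1}{nb^k}+b^s\quad\text{on }R.\tag{2-4}$$

**Lemma 2.** *Let $g$ be a density as in Lemma 1. Put $\kappa=3^{-\nu}/2$ and $\omega=b^s+(nb^k)^{-1}$. Then*

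$$E\hat g^{-2}\lesssim(\bar g+\omega)^{-2}\lesssim g^{-2}\ \text{ pointwise},\qquad E\int(\kappa\hat g-g)_+\lesssim\omega.$$

Take the pilot $\hat f_1$ on grid $h_1$ and the pilot $\hat f_2$ on grid $h$. Their values of $\omega$ have orders $w_1$ and $w$. Write

$$\pi=f_1f_2,\qquad\hat\pi=\hat f_1\hat f_2,\qquad\Delta=f-\pi,\qquad v=\theta(\hat\pi+w).\tag{2-5}$$

On each cube of grid $h$ in $\mathbb T^\nu$, take the orthonormal Legendre basis of polynomials of degree at most two. List all these functions as $(e_j)$. Let $\Pi$ be the projection onto their span, and put $\Phi=(e_j/\sqrt v)_j$.

Take a sample $Z_i$ from $f$ and a sample $Z_i'$ from $\pi$. The latter is obtained by joining the $X$ of one observation to the $Y$ of another. With $\xi_i=\Phi(Z_i)-\Phi(Z_i')$, our statistics are

$$U=\binom n2^{-1}\sum_{i<j}\langle\xi_i,\xi_j\rangle,\qquad\hat\Lambda=\frac1n\sum_i\log\Big(1+\frac w{\hat\pi(Z_i)}\Big).\tag{2-6}$$

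Given the pilots, their means are

$$D=\int\frac{(\Pi\Delta)^2}{v},\qquad\Lambda=\int f\log\Big(1+\frac w{\hat\pi}\Big).$$

The first is a weighted chi-square distance. The second registers joint mass in places where the product of the marginals is very small.

### *2.2 Significance Test of $r_{12}$*

**Lemma 3.** *Under AS.1–AS.2 with $s\le3$, we have $I\lesssim D+\Lambda+w$ with high probability.*

**Lemma 4.** *Under the same assumptions, with high probability,*

$$|U-D|\le D/2+Cw,\qquad|\hat\Lambda-\Lambda|\le\Lambda/2+Cw.$$

*If $I=0$, then $D=0$, and $\Lambda\lesssim w$ with high probability. The bound on $U$ also holds for any weight $v\ge\theta(\hat\pi+w)$ that is constant on the cubes of grid $h$ and built from pilot samples.*

**Theorem 1.** *Under AS.1–AS.3 with $0<s\le3$,*

$$\varepsilon_r(0)\asymp n^{-\frac{2s(2s+p)}{(s+p)(4s+p+q)}}.\tag{2-7}$$

*The lower bound holds for every $s>0$.*

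For the upper bound, reject independence when $U+\hat\Lambda$ exceeds a large multiple of $w$. With high probability this statistic is $O(w)$ under independence, by Lemma 4, and at least $cI-Cw$ in general, by Lemmas 3 and 4. Now apply (2-1). The lower bound is Example 1 of Section 3.

Our criterion treats the two hypotheses symmetrically. Hence (2-7) is also the smallest threshold $r$ at which Yuan's null hypothesis $r_{12}\ge r$ can be reliably rejected for all independent sites. For scalar sites and $s=3$, this threshold has order $n^{-3/4}$.

### *2.3 Test of Symmetry*

**Lemma 5.** *Under AS.1–AS.3 with $p=q$ and $s\le3$, there are estimators with $E|\hat H_i-H_i|\lesssim w_1+n^{-1/2}$.*

We reject symmetry when the test of Section 2.2 rejects and $|\hat H_1-\hat H_2|$ exceeds a large multiple of $w_1+n^{-1/2}$.

**Theorem 2.** *Assume AS.1–AS.3 and $p=q$. If $s\le3$ or $p\le3$, then*

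$$\varepsilon_d(0)\asymp n^{-\frac s{s+p}}+n^{-\frac12}.\tag{2-8}$$

*The lower bound holds for all $s$ and $p$.*

**Corollary 1.** *For scalar sites and every $s>0$, we have $\varepsilon_d(0)\asymp n^{-\min\{s/(s+1),\,1/2\}}$. In particular, for fixed $m$, uniform root-$T$ detection of asymmetry is possible if and only if $s\ge1$.*

### *2.4 Exact versus Approximate Symmetry*

**Theorem 3.** *Assume AS.1–AS.3 with $0<s\le3$. For $\delta\ge0$ put $W(\delta)=w+\delta+\sqrt{\delta w_*}$. Then*

$$\frac{W(\delta)}{\log^2n}\lesssim\varepsilon_r(\delta)\lesssim W(\delta)\log n.\tag{2-9}$$

*If $p=q$, the same bounds hold for $\varepsilon_d(\delta)$ with $W(\delta)+n^{-1/2}$ in place of $W(\delta)$. The lower bounds hold for every $s>0$.*

So, up to logarithms, tolerance starts to affect the significance test at $\delta=w^2/w_*$, far below the detectable level $w$.

Taking $\delta=w_*/\log^6n$ gives $\varepsilon_r(\delta)-\delta\gtrsim w_*/\log^5n$, and likewise for $\varepsilon_d$. Any estimator yields a test by thresholding, which proves the following.

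**Corollary 2.** *Under AS.1–AS.3, every estimator of $r_{12}$ has worst-case mean absolute error at least $c\,n^{-s/(s+p+q)}/\log^5n$. The same holds for $d_{12}$ when $p=q$.*

For scalar sites with $1\le s<2$, asymmetry can therefore be detected at the root-$n$ scale but cannot be estimated at that scale.

## 3. Least Favourable Examples

The next lemma lets us work with Poisson processes.

**Lemma 6.** *Let $F\ge0$ have integral at least one, and let $K\ge1$. There is a stationary $m$-dependent sequence with marginal density $f=F/\int F$ whose first $T$ terms can be simulated, within total variation $10/K$, from a Poisson process of intensity $KnF$. The simulation does not use $F$.*

Fix $\eta<(1-\alpha)/5$ and $K=10/\eta$. Call two priors on $F$ *indistinguishable* if the resulting mixtures of Poisson processes are within total variation $\eta$. Suppose also that each prior gives probability at least $1-\eta$ to its hypothesis. By Lemma 6, every test then has worst-case errors summing to at least $1-5\eta>\alpha$.

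Fix a smooth density $a$ on $\mathbb T^p$ that vanishes on $A=[0,1/4]^p$. For a cube $B$, let $\phi_B$ be a rescaled copy of a fixed smooth bump. It has values in $[0,1]$, is supported inside $B$, and equals one on the *core* of $B$, the concentric cube of half the side. Below, $c>0$ is a sufficiently small constant.

### *3.1 Example 1*

Here dependence is concealed by an unknown marginal. Divide $A$ into cubes $B$ of side $h_1$, and declare each *heavy* or *light* by an independent fair coin.

Divide $\operatorname{core}(B)\times\mathbb T^q$ into cubes $R$ of side $h/4$. Let $\psi_R$ be a rescaled copy, supported inside $R$, of a fixed nonzero smooth function with $|\psi|\le1$. Choose $\psi$ to integrate to zero in $x$ for each $y$, and in $y$ for each $x$. With independent fair signs $\sigma_R$, put $V_B=\sum_R\sigma_R\psi_R$ and

$$F=a(x)+cw+cw_1\sum_{B\text{ heavy}}\phi_B(x)+cw\sum_{B\text{ light}}\phi_B(x)\{1+\iota V_B(x,y)\}.\tag{3-1}$$

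The null prior has $\iota=0$, and the alternative has $\iota=1$.

**Lemma 7.** *For every $s>0$, these priors satisfy AS.2 and are indistinguishable. Under the null, $I=0$. Under the alternative, $I\gtrsim w$ with probability tending to one.*

This proves the lower bound in Theorem 1. Moreover, $f_1\to a$ and $f_2\to1$ uniformly. When $p=q$, it follows that $H_2-H_1\to\int a\log a>0$. Thus $|d_{12}|\asymp I$, and $\varepsilon_d(0)\gtrsim w$.

### *3.2 Example 2*

Let $p=q$, and let $g$ be the cosine of period one in the first coordinate. For $0\le t\le1/4$ put

$$f^{(t)}(x,y)=1+\tfrac14g(x)+(\tfrac14+t)g(y).$$

At $t=0$ the marginals agree and the density is not a product, so $d_{12}=0$ and $I>0$. The entropy $H_1$ does not depend on $t$. The derivative of $H_2$ at zero is $-\int g\log(1+g/4)<0$. Hence $|d_{12}|\asymp t$ for small $t$.

The Kullback–Leibler divergence between the Poisson processes for $f^{(t)}$ and $f^{(0)}$ is $O(Knt^2)$. Taking $t=cn^{-1/2}$ gives $\varepsilon_d(0)\gtrsim n^{-1/2}$. With Example 1, this proves the lower bound in Theorem 2.

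### *3.3 Example 3*

Here a few tall bumps imitate widespread dependence. Let $n^{-2}\le\delta\le w_*$, and put

$$J=\lceil\log n\rceil,\qquad\gamma=cw_*/J^2,\qquad\beta=\tfrac18\gamma\sqrt{\delta/w_*}.$$

Divide $A\times\mathbb T^q$ into cubes $R$ of side $h_*$, and set

$$F=a(x)+2\beta+\sum_R(u_R-\beta)\phi_R(x,y).\tag{3-2}$$

**Lemma 8.** *For every $s>0$, there are laws $\mu_0,\mu_1$ on $[0,cw_*]$ with the following properties. Drawing the $u_R$ independently from $\mu_0$, or from $\mu_1$, gives indistinguishable priors that satisfy AS.2. Under the first, $EI\lesssim\delta/\log n$. Under the second, $I\gtrsim\beta$ with probability tending to one.*

As in Example 1, $|d_{12}|\asymp I$ when $p=q$. By Markov's inequality, the first prior satisfies the null hypothesis with probability tending to one. Thus $\varepsilon_r(\delta)$, and $\varepsilon_d(\delta)$ when $p=q$, are at least a multiple of $\beta\asymp\sqrt{\delta w_*}/\log^2n$.

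Each is also at least $\delta$, and at least its own value at zero. Outside the stated range of $\delta$ we have $\sqrt{\delta w_*}\le w+\delta$. This proves the lower bounds in Theorem 3.

## 4. Conclusion

In the model AS.1–AS.3, a Lipschitz density suffices for root-$n$ detection of asymmetry between scalar sites. No weaker Hölder condition suffices, and additional smoothness does not improve the rate. Serial dependence costs a factor of order $m+1$ in sample size. At low smoothness, the rate is already forced by nearly independent sites, where the normal approximation degenerates.

Some limitations remain. The tests use $m$, $s$ and $L$, and their critical values are not tuned for practice. The upper bounds for $s>3$ are left open, except for exact symmetry with $p\le3$. Theorem 3 leaves a logarithmic gap.

## Supplementary Materials

Write $Q(a,b)=a\log(a/b)-a+b$, so that $I=\int Q(f,\pi)$. We use the elementary inequalities

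$$(\sqrt a-\sqrt b)^2\le Q(a,b)\le\frac{(a-b)^2}b,\qquad Q(a,b)\lesssim\Big(1+\log_+\frac ab\Big)(\sqrt a-\sqrt b)^2.\tag{S-1}$$

For a positive product $u=u_1(x)u_2(y)$, Jensen's inequality gives

$$\int Q(f,u)\ge I-\log\int u+\int u-1\ge I.\tag{S-2}$$

**Proof of Lemma 1**

On each cube, $g$ is within $Cb^s$ of a polynomial of degree at most two. The supremum of that polynomial is at most a constant times its mean absolute value on the cube. This proves the first claim.

For the second, first let $k=1$. Convolve $g$ at scale $b$ with a smooth compactly supported kernel of integral one whose first two moments vanish. Adding a multiple of $b^s$ gives a smooth $G$ with

$$g\le G\le g+Cb^s,\qquad|G'''|\le B:=Cb^{s-3}.$$

Since $G(x\pm b)\ge0$, Taylor's formula yields

$$b|G'|\le G+\tfrac12b^2|G''|+\tfrac16Bb^3,\qquad\bar G\le2G+b^2|G''|+Bb^3.$$

Let $\mathcal E=\{b^2|G''|>G+Bb^3\}$. Off $\mathcal E$ we have $\bar G\le3G+2Bb^3$. On $\mathcal E$ we have $\bar G\le3b^2|G''|$ and $|G'|\le2b|G''|$.

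Put $y=G'$, $z=2bG''$ and $\rho=(y^2+z^2)^{1/2}$. The function $yz/\rho$, defined as zero where $\rho=0$, is periodic and Lipschitz. Its derivative vanishes almost everywhere on $\{\rho=0\}$, and elsewhere equals

$$\frac{z^4}{2b\rho^3}+\frac{2b\,y^3G'''}{\rho^3}.$$

Integration gives $\int z^4/\rho^3\le4b^2B$. On $\mathcal E$ we have $z^4/\rho^3\ge|z|/3$, so $\int_{\mathcal E}b^2|G''|\le6Bb^3$. Therefore $\int(\bar g-3g)_+\lesssim b^s$.

For general $k$, average one coordinate at a time. Partial averaging preserves nonnegativity and the Hölder bounds in the remaining coordinates, so the one-dimensional result applies $k$ times. ∎

**Proof of Lemma 2**

Let $N$ be binomial with mean $\ell$. Then

$$E(N+1)^{-2}\le2E\{(N+1)(N+2)\}^{-1}\le2/\ell^2.$$

Together with $\hat g\ge\omega$ and Lemma 1, this gives the first claim.

For $\ell>0$ we also have $(N-2\ell)_+\le(N-\ell)^2/(4\ell)$, whose mean is at most $1/4$. Hence $E\int(\hat g-2\bar g)_+\lesssim\omega$. Now use

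$$(\kappa\hat g-g)_+\le\kappa(\hat g-2\bar g)_++2\kappa(\bar g-3^\nu g)_+$$

and Lemma 1. ∎

**Proof of Lemma 3**

Bars refer to grid $h$. Define

$$u_1=\max(f_1,\kappa\theta\hat f_1,\kappa\bar f_1),\qquad u_2=\max(f_2,\kappa\hat f_2,\kappa\bar f_2),\qquad u=u_1u_2.$$

We have $(\kappa\theta\hat f_1-f_1)_+\le\theta(\kappa\hat f_1-f_1)_+$ and $\theta w_1=w$. So Lemmas 1 and 2 give $E\int(u_i-f_i)\lesssim w$. Consequently $\int(u-\pi)\lesssim w$ with high probability.

By (S-2),

$$I\le\int Q(f,u+w)+\int f\log(1+w/u).\tag{S-3}$$

Since $u\ge\pi$, inequality (S-1) gives

$$Q(f,u+w)\le\frac{2\Delta^2}{u+w}+2(u+w-\pi).$$

The function $\Delta$ has bounded Hölder norm of order $s$, so $\|\Delta-\Pi\Delta\|_\infty\lesssim w$. Also $u+w\ge\max(w,\kappa^2v)$. The first integral in (S-3) is therefore $O(D+w)$ with high probability.

For the second integral, put $u'=\kappa^2\max(\theta\hat\pi,\bar\pi)$, so that $u'\le u$. Then

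$$\log(1+w/u)\le\log(1+\theta w/u')+\ell,\qquad\ell:=\log\Big(1+\frac w{u'+\theta w}\Big).$$

The first term is at most $\kappa^{-2}\log(1+w/\hat\pi)$, and so contributes at most $\kappa^{-2}\Lambda$.

The function $\ell$ is constant on each cube. Since $\log(1+x)\le\min(x,\sqrt x)$, it satisfies $\bar\pi\ell\le\kappa^{-2}w$ and $\ell\le\kappa^{-1}\sqrt{w/v}$. Also $\int\bar\Delta^2/v\le D$. By Cauchy–Schwarz,

$$\int f\ell=\int(\bar\pi+\bar\Delta)\ell\le\kappa^{-2}w+\kappa^{-1}\sqrt{wD}\lesssim w+D.$$

Adding these bounds proves the lemma. ∎

**Proof of Lemma 4**

Let $S=\int(\pi/\hat\pi)^2$. The two pilots are independent, so Lemma 2 gives $ES\lesssim1$. Condition on pilots for which $S\lesssim1$, an event of high probability.

Let $\mu$ and $\Sigma$ be the mean and covariance of $\xi_1$. Then $\|\mu\|^2=D$ and

$$\operatorname{Var}U=\frac4n\mu^{\mathsf T}\Sigma\mu+\frac{2\|\Sigma\|_F^2}{n(n-1)}\le4D\tau+4\tau^2,\qquad\tau:=\frac{\|\Sigma\|_F}n.$$

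We have $0\preceq\Sigma\preceq\int\Phi\Phi^{\mathsf T}(f+\pi)$. The last matrix is block diagonal, with one block of bounded size for each cube. Since $|e_j|\lesssim h^{-\nu/2}$, the entries of a block are $O((\bar f+\bar\pi)/v)$. By (2-3),

$$\tau^2\lesssim\frac1{n^2h^\nu}\int\frac{\bar\pi^2+\bar\Delta^2}{v^2}\le\frac1{n^2h^\nu}\Big(\frac S{\theta^2}+\frac D{\theta w}\Big)\lesssim w^2+wD.$$

Chebyshev's and Young's inequalities give, with high probability,

$$|U-D|\le C(\sqrt{D\tau}+\tau)\le D/2+C'w.$$

This argument used only that $v\ge\theta(\hat\pi+w)$ and that $v$ is constant on cubes.

The summands of $\hat\Lambda$ lie in $[0,C\log n]$. Thus $\operatorname{Var}\hat\Lambda\lesssim\Lambda n^{-1}\log n\lesssim\Lambda w$, which gives the second bound. Finally, if $f=\pi$, then $D=0$ and $\Lambda\le w\int\pi/\hat\pi\le w\sqrt S$. ∎

**Proof of Lemma 5**

Let $g$ be either marginal, and use grid $h_1$. From separate samples, construct the pilot $\hat g$ and the empirical projection $\check g$ onto piecewise polynomials of degree at most two. At each point, $\check g$ has bias $O(w_1)$ and variance $O(\bar g/(nh_1^p))=O(w_1\bar g)$.

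Put $\tilde g=\max(\check g,\kappa\hat g)$. Considering each value of the maximum shows that

$$\frac{(g-\tilde g)^2}{\tilde g}\le\frac{(g-\check g)^2}{\kappa\hat g}+(\kappa\hat g-g)_+.$$

By independence and Lemma 2, $\chi:=\int(g-\tilde g)^2/\tilde g$ has mean $O(w_1)$.

With a third sample $X_i$ from $g$, define

$$\hat H=p\log\lambda-\frac1n\sum_i\log\tilde g(X_i)+\int\tilde g-1.$$

Its conditional bias is $\int Q(g,\tilde g)\in[0,\chi]$. Since $x\log^2x\le(x-1)^2$, its conditional variance is at most $2n^{-1}(\int g\log^2g+\chi)$. Taking expectations proves the lemma. ∎

**Proof of Theorem 2 (upper bound)**

Let $s\le3$. Under the null, $I=0$ or $H_1=H_2$. By Lemma 4 or Lemma 5, respectively, one of the two conditions for rejection fails with high probability.

Both $I$ and $|H_1-H_2|$ are at most $\log L$. By (2-1), the alternative $|d_{12}|\ge\varepsilon$ forces each of them to be at least a fixed multiple of $\varepsilon$. Both conditions for rejection therefore hold with high probability when $\varepsilon$ is a large multiple of $w_1+n^{-1/2}$.

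If $s>3$ and $p\le3$, use the test for $s=3$. Its rate is already $n^{-1/2}$. ∎

**Proof of Theorem 3 (upper bounds)**

The case $\delta=0$ is covered by Theorems 1 and 2. For $\varepsilon_r$, by (2-1), it suffices to test the null hypothesis $I\le\delta$.

Let $\hat f$ be a pilot for the joint density on grid $h_*$. Put $t=\min(1,\sqrt{\delta/w_*})$, and form $U$ and $D$ with the weight

$$v=\theta(\hat\pi+w)+t(\hat\pi+\hat f).$$

By Lemma 2, $E(1/v)\lesssim1/\{t(f+\pi)\}$. Projection contracts $L^2$ on each cube, so

$$ED\lesssim\frac1t\int\frac{\Delta^2}{f+\pi}\le\frac{2I}t.$$

Under the null, Lemma 4 now gives $U\lesssim W(\delta)$ with high probability.

For power, put $G=f+\pi+w$. Then

$$(\kappa^2v-2G)_+\le(\theta+t)(\kappa^2\hat\pi-\pi)_++t(\kappa\hat f-f)_+.$$

By Lemma 2, the integral of the right side has mean $O((\theta+t)w_1+tw_*)=O(W(\delta))$.

Where $\kappa^2v\le3G$, we have $\Delta^2/G\lesssim(\Pi\Delta)^2/v+w$. Elsewhere, $\Delta^2/G\le G\le\kappa^2v-2G$. Hence $\int\Delta^2/G\lesssim D+W(\delta)$ with high probability.

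Apply (S-1) and (S-2) with $u=(f_1+w)(f_2+w)$. Here $f/u\le L/w^2$ and $\int(u-\pi)\le3w$. Also $(\sqrt f-\sqrt\pi)^2\le2\Delta^2/G+w$. With high probability, therefore,

$$I\lesssim\Big(\int\frac{\Delta^2}G+w\Big)\log n\lesssim(D+W(\delta))\log n.$$

Rejecting when $U$ exceeds a large multiple of $W(\delta)$ gives the upper bound in (2-9), by Lemma 4.

For $\varepsilon_d$, let $\Gamma=|H_1-H_2|$ and $\hat\Gamma=|\hat H_1-\hat H_2|$. By Lemma 5, with high probability $|\hat\Gamma-\Gamma|\le\zeta$, where $\zeta$ is a large multiple of $w+n^{-1/2}$. We work on this event.

If $\hat\Gamma\le2\zeta$, accept the null. In this case $|d_{12}|\lesssim\zeta$, which excludes the alternative.

Otherwise $\hat\Gamma\asymp\Gamma\lesssim1$ and $|d_{12}|\asymp I\hat\Gamma$. On fresh data, run the preceding test with null $I\le C\delta/\hat\Gamma$. This null follows from $|d_{12}|\le\delta$. The test has power once $|d_{12}|$ exceeds a large multiple of $\hat\Gamma\,W(C\delta/\hat\Gamma)\log n$, which is $O(W(\delta)\log n)$. ∎

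**Proof of Lemma 6**

Take independent draws $Z_j^\circ$ from $f$, and independent uniform labels indexed by $j\in\mathbb Z$. Let $j(t)$ be the index of the largest label in $\{t,\dots,t+m\}$, and put $Z_t=Z^\circ_{j(t)}$. This sequence is stationary and $m$-dependent, with marginal density $f$.

We have $P(j(t)\ne j(t+1))=2/(m+2)$. The number of draws needed for $T$ terms thus has mean at most $3n$. It exceeds $Kn/2$ with probability at most $6/K$.

By Chebyshev's inequality, the Poisson process has fewer than $Kn/2$ points with probability at most $4/K$. Given their number, its points in random order are independent draws from $f$. Use them whenever there are enough. ∎

**Proof of Lemma 7**

Within each family the bumps have disjoint supports, and their heights are at most a constant times $c$ times the $s$-th power of their side. So $F-a$ has Hölder norm $O(c)$. Since $1\le\int F\le1+O(w_1)$, AS.2 holds.

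Under the null, $F$ depends only on $x$, so $I=0$. The terms $V_B$ change neither marginal. Under the alternative, over a light core,

$$f=\frac{cw(2+V_B)}{\int F},\qquad\pi=\frac{2cw}{\int F}.$$

There $(\sqrt f-\sqrt\pi)^2\gtrsim wV_B^2$. At least a quarter of the cubes are light with probability tending to one, and then $I\gtrsim w$ by (S-1).

It remains to compare the mixtures. The component $a+cw$ is common to both and can be omitted. The remaining processes are independent over $B$.

Let $P_B$ be the probability law with density proportional to $\phi_B(x)$, and put $\ell=Kncw_1\int\phi_B$. Then $\ell\le Kc\le1$. A heavy cube receives a Poisson$(\ell)$ number of points from $P_B$. A light cube receives a Poisson$(\theta\ell)$ number from $(1+\iota V_B)P_B$.

Given $i$ points in a light cube, let $L_i$ be the density of the alternative mixture with respect to $P_B^{\otimes i}$. Let $V_B'$ be an independent copy of $V_B$, and put $\zeta=\int V_BV_B'\,dP_B$. Then

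$$\int(L_i-1)^2\,dP_B^{\otimes i}=E(1+\zeta)^i-1.$$

There are $N\asymp h_1^p/h^\nu$ small cubes over $B$. The variable $\zeta$ is a sum of $N$ independent fair signs with coefficients at most $1/N$. So $|\zeta|\le1$, $E\zeta=0$ and $E\zeta^2\le1/N$. The last display is therefore zero for $i\le1$ and at most $2^i/N$ otherwise.

Bound the null mixture from below by its heavy component. The chi-square divergence for one cube is then at most

$$\frac1{2N}\sum_{i\ge2}\frac{\{e^{-\theta\ell}(\theta\ell)^i/i!\}^2}{e^{-\ell}\ell^i/i!}\,2^i\le\frac{C\theta^4\ell^2}N.$$

Summing over at most $h_1^{-p}$ cubes bounds the Kullback–Leibler divergence by

$$CK^2c^2n^2\theta^4w_1^2h^\nu=CK^2c^2n^2\theta^2w^2h^\nu\le C'K^2c^2,$$

where $C'$ does not depend on $c$. For small $c$, Pinsker's inequality completes the proof. ∎

**Proof of Lemma 8**

Put $z_j=j^2\gamma$ and $P(z)=\prod_{j=1}^J(1-z/z_j)$. Define a signed measure $\sigma$ on $\{0,\beta,2\beta,z_1,\dots,z_J\}$ by the partial fractions

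$$\frac{2\beta^2}{z(z-\beta)(z-2\beta)P(z)}=\sum_u\frac{\sigma(u)}{z-u}.$$

Expansion at infinity shows that the moments of $\sigma$ of orders $0,\dots,J+1$ vanish.

The masses at $0,\beta,2\beta$ are $1$, $-2/P(\beta)$ and $1/P(2\beta)$. Since $\beta\le\gamma/8$, both values of $P$ lie in $[1/2,1]$. At the other points,

$$|z_jP'(z_j)|=\frac{(J-j)!\,(J+j)!}{2\,(J!)^2}\ge\frac12,\qquad\text{so}\qquad|\sigma(z_j)|\le\frac{8\beta^2}{z_j^2}.$$

The positive and negative parts of $\sigma$ therefore have a common mass in $[2,4]$. Normalize them to obtain $\mu_1$ and $\mu_0$, respectively. Then $\mu_1$ gives mass at least $1/4$ to each of $0$ and $2\beta$. The law $\mu_0$ is supported on $\beta$ and the $z_j$, with $\mu_0(z_j)\le4\beta^2/z_j^2$.

All heights are at most $cw_*$, and $F\ge a+\beta$. So AS.2 holds as in Lemma 7.

*Indistinguishability.* Omit the common nonnegative component $a+2\beta-\beta\sum_R\phi_R$. The count in $R$ is then sufficient for $u_R$. It is Poisson with mean proportional to $u_R$ and at most $Kc\le1$. Expand the Poisson probabilities as power series in the mean. All terms of degree at most $J$ cancel between the two mixtures, so their total variation distance is at most

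$$\sum_{j>J}\frac{2^j}{j!}=o(1/n).$$

There are $O(n)$ cubes, so the total distance tends to zero.

*The null.* Apply (S-2) with the product $u=(a+2\beta)/\int F$. Cubes with $u_R=\beta$ contribute nothing. By convexity of $Q$ in its first argument,

$$EI\le\sum_j\mu_0(z_j)\,Q(z_j+\beta,2\beta)\lesssim\log n\sum_j\frac{\beta^2}{z_j}\lesssim\frac{\beta^2\log n}\gamma\lesssim\frac\delta{\log n}.$$

*The alternative.* Group the cubes into pairs with the same $x$-projection. With probability tending to one, at least $1/32$ of the pairs have heights $(0,2\beta)$.

Take corresponding points in the cores of such a pair. At these points $F$ equals $\beta$ and $3\beta$. The two values of $\pi$ have ratio $1+o(1)$, because the points share the same $x$ and $f_2=1+O(w_*)$ uniformly. Hence the two values of $(\sqrt f-\sqrt\pi)^2$ sum to at least a fixed multiple of $\beta$.

These cores have total volume bounded below, so (S-1) gives $I\gtrsim\beta$. ∎
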